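# MINIMIZATION OF QUADRATICS ON A FACE OF A BOX WITH $\tilde O(n^{1/3})$ LINEAR SOLVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between two iterations that release constraints, an active set method for a box-constrained quadratic looks for a face that contains the minimizer of the objective on its own affine hull. The classical search solves up to $n$ linear systems. It is proved that $n^{1/3}\log^{O(1)}(n/\varepsilon)$ systems suffice if the objective may rise by $\varepsilon$ and the internal gradient is to be reduced to $\varepsilon$, both relative to the scale of the data. Each matrix is a principal submatrix of the Hessian plus a diagonal matrix. For convex quadratics the algorithm is deterministic, and the exponent $1/3$ is optimal among deterministic methods that access the Hessian only through products and such solves with nonnegative diagonal terms. For indefinite quadratics the algorithm is randomized, and it also makes the reduced Hessian positive definite.

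*Keywords:* quadratic programming, active set methods, nonmonotone methods, complexity

*MSC 2020:* 90C20, 90C60, 65K05

## 1. Introduction

Active set methods for minimizing a quadratic $f$ on a box alternate between two tasks (see [6], [8], [11], [15]). First they add constraints, until the iterate nearly minimizes $f$ with respect to its free variables. Then they release constraints whose multipliers have the wrong sign. This paper concerns the first task.

Newton steps, or steps of negative curvature, truncated at the boundary complete this task with at most $n$ linear systems [12]. Each may add only one constraint. Projections often add many more. To make them more aggressive, Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [6] allowed $f$ to rise by a fraction of the decrease obtained when constraints were last released. They proved that convergence is preserved and observed a small practical gain. Their work raises the question of how fast constraints can be added once such an allowance is available.

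For convex $f$, interior point methods solve the whole problem with $O(\sqrt n\log(n/\varepsilon))$ systems [14]. For indefinite $f$, the known bounds for finding a stationary point are polynomial in $1/\varepsilon$ [19], and the exact problem is CLS-complete [10]. The exponent $1/3$ is known for approximate maximum flow and $\ell_\infty$ regression [3], [4], [9], again at a price polynomial in $1/\varepsilon$. Iterative refinement removes that price for $\ell_p$ regression with fixed $p$ [1], but does not cover bounds on the variables. To our knowledge, the best exponents of $n$ for the first task, with polylogarithmic dependence on $1/\varepsilon$, were therefore $1/2$ in the convex case and $1$ in general.

We obtain the exponent $1/3$ in both cases, using randomization in the second. If no long step close to the Newton direction fits in the largest box centered at the iterate, there are multipliers, of either sign, whose products with the distances to the bounds have a small sum. We replace this sum by an $\ell_q$ quasi-norm with $q$ slightly below $1$. By concavity, one of two opposite steps reduces it. Taking that step, even when it goes uphill, leads after polylogarithmically many moves to a nearby face on which the Newton decrement is smaller by a constant factor.

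Several ingredients are borrowed. Algorithm 2.1 adapts the reweighting scheme of Ene and Vladu [9], which builds on [3], [4]. Random estimation of row norms follows [5], [18]. Choosing the better of two opposite steps is the device of pipage rounding [2], and is related to crossover in linear programming [13]. The lower bound uses a resisting oracle, as in [16].

Section 2 describes the algorithm and treats convex problems. Section 3 treats indefinite problems. Section 4 proves the lower bound for deterministic methods, and Section 5 contains conclusions.

## 2. The nonmonotone algorithm

Let $f(x)=\frac12x^THx+b^Tx$, with $H$ symmetric, and $\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}$. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\langle Y,Z\rangle=\operatorname{tr}Y^TZ$. After scaling $x$ and $f$, we assume that

$$|u-l|\le1,\qquad -I\preceq H\preceq I,\qquad |\nabla f|\le1\ \text{ on }\Omega. \tag{1}$$

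For $x\in\Omega$ let $d_i(x)=\min\{x_i-l_i,u_i-x_i\}$ and $J(x)=\{i\mid d_i(x)>0\}$. The *internal gradient* $g_I(x)$ is the restriction of $\nabla f(x)$ to $J(x)$. The *face of $x$* consists of the points of $\Omega$ that agree with $x$ outside $J(x)$. Given $x^0\in\Omega$ and $\varepsilon\in(0,\frac12]$, we seek $y$ in the face of $x^0$ such that

$$f(y)\le f(x^0)+\varepsilon,\qquad |g_I(y)|\le\varepsilon. \tag{2}$$

A *call* is either a product $Hz$ or the solution of one system $(H_{JJ}+W)z=v$, where $v$ is a vector, $W$ is diagonal and $H_{JJ}+W\succ0$. Arithmetic is exact. Implied constants, and those denoted by $C$, are absolute.

Let $p$ be the least odd integer with $(9/8)^p\ge2n$, and put

$$\Lambda=\log\frac{2n}{\varepsilon},\quad \mu=\frac{\varepsilon}{12},\quad \alpha=10^{-4},\quad q=\frac p{p+1},\quad \kappa=100\sqrt{\log 2n},$$

$$N=\Big\lceil\log_2\frac{120\sqrt{5n/\mu}}{\alpha}\Big\rceil=O(\Lambda),\qquad \gamma=\frac{\alpha}{3N}.$$

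The first two algorithms do not involve $f$. They work with a symmetric matrix $M$ indexed by a set $J$, with $\mu I\preceq M\preceq5I$. For matrices with rows $Z_i$, $G_i$ $(i\in J)$, define

$$\|Z\|^2=\langle Z,MZ\rangle,\qquad \|G\|_*^2=\langle G,M^{-1}G\rangle .$$

For $J'\subset J$ define

$$\|G\|_{J'}^2=\langle G_{J'},M_{J'J'}^{-1}G_{J'}\rangle=\min\{\|G-Y\|_*^2\mid Y_i=0\text{ for }i\in J'\}. \tag{3}$$

In the convex case $G$ is a single column, a multiple of the gradient, and all estimates below are replaced by exact values. Several columns are needed only in Section 3.

**Algorithm 2.1.** Let $\|G\|_*\le1$ and radii $r_i>0$ be given. Set $w_i=1/n$ for $i\in J$ and $\tau=2n^{1/3}$. Repeat the following steps $\lceil3n^{1/3}\rceil$ times.

*Step 1:* Let $W=\operatorname{diag}(25w_i/r_i^2)$, $Z=(M+W)^{-1}G$ and $\rho_i=5|Z_i|/r_i$. Obtain estimates $\tilde\rho_i\in[\rho_i/2,\rho_i]$.

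*Step 2:* Call the iteration *narrow* if all $\tilde\rho_i\le\tau$. Replace each $w_i$ by $w_i\max\{1,\tilde\rho_i^2\}$.

Return the mean $\bar Z$ of the matrices $Z$ of the narrow iterations. With the data of the last Step 1, return also $m_i=10w_i\tilde\rho_i/r_i$ and a number $\tilde\varphi$ within $\gamma$ of $\langle G,Z\rangle$.

The output consists of a direction and of bounds on multipliers, linked by $\tilde\varphi$.

**Lemma 1.** *Algorithm 2.1 is well defined, and*

$$|\bar Z_i|\le r_i,\qquad\|\bar Z\|\le1,\qquad 2\langle G,\bar Z\rangle-\|\bar Z\|^2\ge\tilde\varphi-\gamma. \tag{4}$$

*Moreover, there is a matrix $Y$ such that*

$$|Y_i|\le m_i,\qquad\sum r_im_i\le15,\qquad\|G-Y\|_*^2\le\tilde\varphi+\gamma. \tag{5}$$

*Proof.* Put $\varphi(w)=\langle G,(M+W)^{-1}G\rangle\in[0,1]$. Then

$$\varphi(w)=\|Z\|^2+\sum w_i\rho_i^2=\min_Y\Big\{\|G-Y\|_*^2+\sum|Y_i|^2/W_{ii}\Big\},$$

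and the minimum is attained at $Y=WZ$. Using this $Y$ with the updated weights $w'$ gives

$$\varphi(w)-\varphi(w')\ge\sum w_i\rho_i^2(1-w_i/w_i')\ge\sum(w_i'-w_i).$$

So $\varphi$ does not increase, the total increase of $\sum w_i$ is at most $1$, and $\sum w_i\le2$ throughout.

An iteration that is not narrow increases $\sum w_i$ by at least $(\tau^2-1)/n\ge3n^{-1/3}$. Hence the number $k$ of narrow iterations is at least $\tau$. In a narrow iteration, concavity of the logarithm on $[1,\tau]$ gives

$$\tilde\rho_i\le1+\frac{\tau}{\log\tau}\log\max\{1,\tilde\rho_i\}.$$

Each weight grows in total by a factor at most $2n\le\tau^3$. So the sum of $\tilde\rho_i$ over narrow iterations is at most $k+\frac32\tau\le\frac52k$. The mean of $\rho_i$ is then at most $5$, which gives $|\bar Z_i|\le r_i$.

Every iterate satisfies $\|Z\|\le1$ and $2\langle G,Z\rangle-\|Z\|^2\ge\varphi(w)\ge\tilde\varphi-\gamma$. Both inequalities are preserved by averaging, so (4) holds.

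For (5), take $Y=WZ$ at the last iteration. Then $|Y_i|=5w_i\rho_i/r_i\le m_i$ and $\|G-Y\|_*^2=\|Z\|^2\le\varphi(w)$. By the Cauchy–Schwarz inequality, $\sum r_im_i\le10\sum w_i\rho_i\le10\sqrt2$. □

The next algorithm adds the constraints.

**Algorithm 2.2.** Let $x\in\Omega$, $J=J(x)$, $\beta>0$ and $1-\alpha\le\|G\|_*^2\le1$. Put $\zeta=\beta/\sqrt{5n}$.

*Step 1:* Run Algorithm 2.1 with $r_i=d_i(x)/\beta$. If $\tilde\varphi\ge1-5\alpha$, return $\bar Z$. Otherwise store $m$ and set $h=1-4\alpha$.

*Step 2:* With the stored $m$, compute

$$P=\Big(\sum_{i\in J}(m_id_i(x))^q\Big)^{1/q}.$$

If $P\le\alpha\sqrt\mu\,\zeta/4$, move each variable with $d_i(x)\le\zeta$ to its nearest bound and return the resulting point.

*Step 3:* Put $t=P/60$ and run Algorithm 2.1 with $r_i=d_i(x)/t$. If $\tilde\varphi\le h+2\gamma$, store the new $m$, increase $h$ by $3\gamma$ and go to Step 2.

*Step 4:* Keep the old $m$ and put $\pi_i=(m_id_i(x)/P)^q$. Find a vector $z$ such that

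$$|z_i|\le\kappa r_i,\qquad\|z\|\le\kappa,\qquad\sum\pi_i(z_i/r_i)^2\ge\tfrac12(\gamma/120)^2. \tag{6}$$

Replace $x$ by whichever of $x\pm tz/(2\kappa)$ gives the smaller $P$. Go to Step 2.

If $G$ has one column, we shall see that $z=\bar Z$ satisfies (6). Otherwise $z$ is found by sampling, using the following lemma.

**Lemma 2.** *Let $|Z_i|\le r_i$ and $\|Z\|\le1$. Let $S$ be symmetric, and suppose that $A=Z^TSZ$ satisfies $0<|A|\le10\operatorname{tr}A$. If $\xi$ is standard Gaussian, then with probability at least $10^{-3}$ the vector $z=Z\xi$ satisfies $|z_i|\le\kappa r_i$ for all $i$, $\|z\|\le\kappa$ and $z^TSz\ge\frac12\operatorname{tr}A$.*

*Proof.* The variable $\xi^TA\xi$ has mean $\operatorname{tr}A$ and second moment $2|A|^2+(\operatorname{tr}A)^2\le201(\operatorname{tr}A)^2$. By the Cauchy–Schwarz inequality, it is at least half its mean with probability at least $1/804$. The other conditions fail with probability at most $2ne^{-\kappa^2/2}+\kappa^{-2}\le2\cdot10^{-4}$. □

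The following alternative is the central result. Either a step of length about $\beta$, close to the direction $M^{-1}G$, is feasible, or some nearby face reduces the dual norm of $G$.

**Lemma 3.** *There is a number $K=O(\Lambda^4)$, $K\ge1$, such that Algorithm 2.2 ends in one of two ways.*

(i) *After one run of Algorithm 2.1, it returns $Z$ with*
$$|Z_i|\le d_i(x)/\beta,\qquad \|Z\|\le1,\qquad 2\langle G,Z\rangle-\|Z\|^2\ge1-6\alpha.$$

(ii) *After $O(\Lambda^5)$ runs, it returns a point $x'$ in the face of the initial point $x$ with*
$$\|x'-x\|\le K\beta,\qquad\|G\|_{J(x')}^2\le(1-\alpha)\|G\|_*^2.$$
*All intermediate points are feasible and obey the same distance bound.*

*Proof.* A return at Step 1 gives (i), by (4). Assume that it does not occur. By (5), whenever Step 2 is reached there is a matrix $Y$ with

$$|Y_i|\le m_i,\qquad\|G-Y\|_*^2\le h. \tag{7}$$

Since $n^{1/q-1}=n^{1/p}\le2$, we have $\sum m_id_i\le P\le2\sum m_id_i$. So (5) shows that $P\le30\beta$ initially, and that a replacement of $m$ at Step 3 gives a new value at most $30t=P/2$.

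Consider Step 4. There $2\langle G,\bar Z\rangle-\|\bar Z\|^2\ge h+\gamma$, and (7) yields

$$\langle Y,\bar Z\rangle=\langle G,\bar Z\rangle-\langle G-Y,\bar Z\rangle\ge\langle G,\bar Z\rangle-\tfrac12\|\bar Z\|^2-\tfrac12h\ge\gamma/2.$$

The numbers $\pi_i$ sum to $1$, and $\pi_i\ge m_id_i/P$. Therefore

$$\sum\pi_i\frac{|\bar Z_i|}{r_i}\ge\frac tP\sum m_i|\bar Z_i|\ge\frac{\gamma}{120},\qquad\text{so}\qquad\sum\pi_i\frac{|\bar Z_i|^2}{r_i^2}\ge\Big(\frac\gamma{120}\Big)^2.$$

Thus (6) holds for $z=\bar Z$ if there is one column. In general Lemma 2 applies with $S=\operatorname{diag}(\pi_i/r_i^2)$, because $A\succeq0$ implies $|A|\le\operatorname{tr}A$.

Let $a_i=\pm z_i/(2\kappa r_i)$, with the plus sign if the lower bound is the nearer one. Then $|a_i|\le\frac12$, so both trial points are feasible and have free set $J$. Their distances to the bounds are at most $d_i(1+a_i)$ and $d_i(1-a_i)$, respectively. The binomial series gives

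$$\tfrac12\big[(1+a)^q+(1-a)^q\big]\le1-\tfrac12q(1-q)a^2\qquad(|a|\le1).$$

By (6), the mean of the two new values of $P^q$ is at most $(1-\omega)P^q$, where

$$\omega=\frac{q(1-q)}{16\kappa^2}\Big(\frac{\gamma}{120}\Big)^2,\qquad \omega^{-1}=O(\Lambda^4).$$

So Step 4 multiplies $P$ by at most $1-\omega$.

The ratio of $30\beta$ to the threshold of Step 2 is at most $2^N$. Hence there are at most $N$ replacements and $O(N/\omega)=O(\Lambda^5)$ moves. In particular, $h\le1-3\alpha$ throughout. A move has norm at most $t/2\le P$, so the moves have total length at most $30\beta/\omega$. The final rounding has norm at most $\sqrt{5n}\,\zeta=\beta$. We take $K=1+30/\omega$.

Just before the rounding, $d_i>\zeta$ for $i\in J(x')$. Thus $\sum_{i\in J(x')}|Y_i|\le P/\zeta\le\alpha\sqrt\mu/4$. Replacing these rows of $Y$ by zero and using (3) and (7), we get

$$\|G\|_{J(x')}^2\le\big(\sqrt{1-3\alpha}+\alpha/4\big)^2\le1-2\alpha\le(1-\alpha)\|G\|_*^2.\qquad\square$$

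We now bring in an objective. Let $\tilde f$ be a quadratic with Hessian $\tilde H$, and let $c>\tilde f(x)$ be the level that must not be exceeded. With $J=J(x)$, suppose that

$$M=\tilde H_{JJ}+\theta I,\qquad 0\preceq\theta I\preceq3M. \tag{8}$$

Write $g$ for the internal gradient of $\tilde f$, and define the *slack* and the *decrement* by

$$s=c-\tilde f(x),\qquad R=\|g\|_*.$$

At a vertex, $R=0$. Primes denote values at the next point, computed on its own face. Condition (8) and the bounds on $M$ pass to smaller faces. The eigenvalues of $M^{-1}\tilde H_{JJ}$ lie in $[-2,1]$. So, if $x'=x+v$ is in the face of $x$, then

$$s'\ge s-g^Tv-\tfrac12\|v\|^2,\qquad R'\le\|g\|_{J(x')}+2\|v\|\le R+2\|v\|. \tag{9}$$

A *gradient step* with parameter $a\in(0,\alpha/(8K)]$ runs Algorithm 2.2 with

$$G=g/R,\qquad\beta=a\min\{R,s/R\}.$$

It moves to $x-\beta Z$ in case (i), and to the returned point in case (ii).

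**Lemma 4.** *A gradient step is feasible. In case (i), $s'\ge s+\frac a3\min\{R^2,s\}$ and $R'\le(1+2a)R$. In case (ii), $s'\ge(1-2Ka)s$ and $R'\le(1-\alpha/4)R$.*

*Proof.* In case (i), $\beta|Z_i|\le d_i(x)$ gives feasibility. Since $\beta\le R$, (9) gives
$$s'-s\ge\tfrac12\beta R\big(2\langle G,Z\rangle-\|Z\|^2\big)\ge\beta R/3,$$
and also $R'\le R+2\beta$. In case (ii), $s-s'\le K\beta R+\frac12K^2\beta^2\le2Kas$ and $R'\le(\sqrt{1-\alpha}+2Ka)R$. □

On a face of positive curvature, gradient steps alone finish the task.

**Lemma 5.** *Let $|\nabla\tilde f|\le2$ on $\Omega$, and $\mu I\preceq\tilde H_{JJ}\preceq2I$ at the starting point $x$. Put $c=\tilde f(x)+\varepsilon/2$, $\theta=0$ and $a=\alpha/(8K)$. Then gradient steps reach $R\le\varepsilon/4$ with $O(n^{1/3}\Lambda^6)$ calls, keeping $\tilde f<c$.*

*Proof.* Here $R^2/2$ is the excess of $\tilde f$ over its minimum on the affine hull of the current face. So in case (i) we have $R'^2\le R^2-2(s'-s)$, and $R^2/s$ is divided by at least $1+a/3$. In case (ii), $R^2/s$ is multiplied by at most $1-\alpha/4$.

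Initially $R^2/s\le8/(\mu\varepsilon)$. Before termination $R^2/s\ge\varepsilon^2/48$, since $s\le3$. Hence case (i) occurs $O(K\Lambda)$ times and case (ii) occurs $O(\Lambda)$ times. By Lemma 3, Algorithm 2.1 is run $O(\Lambda^6)$ times. □

**Theorem 1.** *Assume (1) and $H\succeq0$. A deterministic algorithm finds $y$ in the face of $x^0$ satisfying (2) with $O(n^{1/3}\Lambda^6)$ calls, all with $W\succeq0$.*

*Proof.* Apply Lemma 5 to $\tilde f=f+\frac\varepsilon4|x-x^0|^2$, starting at $x^0$. Then $f(y)\le\tilde f(y)<f(x^0)+\varepsilon/2$ and $|g_I(y)|\le\sqrt2R+\varepsilon/2\le\varepsilon$. □

## 3. The indefinite case

For general $H$, we first look for a face of positive curvature. We apply Lemma 3 to a matrix $G$ that represents all the most negative directions at once. Throughout this section

$$\tilde f=f-\tfrac\varepsilon4|x-x^0|^2,\qquad c=f(x^0)+\tfrac\varepsilon4,\qquad\Gamma=2000K^2\kappa^2,\qquad a=\frac{\alpha}{32K(\Gamma+1)}.$$

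**Algorithm 3.1.** Start with $x=x^0$ and $\theta=3$. Each iteration consists of the following steps.

*Step 1:* Stop if $x$ is a vertex. Otherwise let $M=\tilde H_{JJ}+\theta I$, $B=\theta M^{-1}$ and $T=\operatorname{tr}B^p$. Obtain $\tilde T\in[T,T/(1-\alpha)]$.

*Step 2:* If $\tilde T\le(3/2)^p$, stop when $\theta\le\varepsilon/2$, and otherwise halve $\theta$ and end the iteration.

*Step 3:* If $R^2>s$, take a gradient step with parameter $a$ and end the iteration.

*Step 4:* Run Algorithm 2.2 with $G=(\theta/\tilde T)^{1/2}B^{(p-1)/2}$ and $\beta=\sqrt s/(4K)$. In case (ii), move to the returned point. In case (i), find $z$ with

$$|z_i|\le\kappa d_i(x)/\beta,\qquad\|z\|\le\kappa,\qquad z^T\tilde H_{JJ}z\le-1/10. \tag{10}$$

Choose the sign of $z$ so that $g^Tz\le0$, and move to $x+\beta z/\kappa$.

We first analyze the algorithm assuming that all estimates are correct.

**Lemma 6.** *Algorithm 3.1 is well defined. It stops after $\Lambda^{O(1)}$ iterations, at a point $x$ with $f(x)\le f(x^0)+\varepsilon/2$ and $H_{JJ}\succeq\frac\varepsilon3I$.*

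*Proof.* Condition (8) holds initially. If the test of Step 2 succeeds, then $B\preceq\frac32I$, that is, $M\succeq\frac23\theta I$. After halving, the new matrix is at least $\frac\theta6I$ and at least $M/4$. So (8) persists and $R$ at most doubles. Since $\theta>\varepsilon/4$ throughout, $\mu I\preceq M\preceq5I$. On stopping at Step 2, $\tilde H_{JJ}\succeq-\frac\varepsilon6I$, whence $H_{JJ}\succeq\frac\varepsilon3I$.

At Step 4 we have $\|G\|_*^2=T/\tilde T\in[1-\alpha,1]$ and $T\ge\frac12(3/2)^p\ge n(4/3)^p$. The power mean inequality gives $\operatorname{tr}B^{p+1}\ge\frac43T$. Thus $Z_0=M^{-1}G$ satisfies

$$\theta|Z_0|^2=\operatorname{tr}B^{p+1}/\tilde T\ge\tfrac43(1-\alpha).$$

In case (i), $\|Z-Z_0\|^2\le6\alpha$, so $\theta|Z-Z_0|^2\le18\alpha$ by (8). It follows that $\theta|Z|^2\ge6/5$ and

$$\operatorname{tr}Z^T\tilde H_{JJ}Z=\|Z\|^2-\theta|Z|^2\le-1/5.$$

Also $|Z^T\tilde H_{JJ}Z|\le2\|Z\|^2\le2$. Lemma 2 with $S=-\tilde H_{JJ}$ now supplies (10). The move is feasible, and

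$$s'\ge s\Big(1+\frac1{320K^2\kappa^2}\Big),\qquad R'\le\tfrac32\sqrt s. \tag{11}$$

In case (ii), (9) gives

$$s'\ge s/2,\qquad R'\le\tfrac32\sqrt s. \tag{12}$$

Let $B'$ be the matrix $B$ of the new face, extended by zeros. By (3), $0\preceq B'\preceq B$. For a unit eigenvector $v$ of $B'$, Jensen's inequality gives $v^TB^{p-1}v\ge(v^TBv)^{p-1}\ge(v^TB'v)^{p-1}$. Hence, in case (ii),

$$T'\le\operatorname{tr}(B^{p-1}B')=\tilde T\,\|G\|_{J(x')}^2\le(1-\alpha)T.$$

For fixed $\theta$, the number $T$ never increases and is at most $n3^p$. It is at least $1$ at Step 4. There are $O(\Lambda)$ values of $\theta$, so case (ii) of Step 4 occurs $O(\Lambda^2)$ times.

To count the remaining iterations, let

$$\Phi=\log\max\{R/\sqrt s,\tfrac12\}-\Gamma\log s.$$

Lemma 4, (11) and (12) bound its change as follows.

| Iteration | Change of $\Phi$ is at most |
|---|---|
| Step 2 | $1$ |
| Step 3, case (i) | $2a-\Gamma a/4\le-a$ |
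| Step 3, case (ii) | $-\alpha/4+4(\Gamma+1)Ka\le-a$ |
| Step 4, case (i) | $\log3-3\le-a$ |
| Step 4, case (ii) | $\Gamma+2$ |

Initially $\Phi=O(\Gamma\Lambda)$. Since $0<s\le3$, we always have $\Phi\ge-C\Gamma$. So there are $O(\Gamma\Lambda^2/a)$ iterations. Finally, $f\le\tilde f+\varepsilon/4<f(x^0)+\varepsilon/2$. □

The matrices $G$ and $Z$ have many columns, but they need not be formed.

**Theorem 2.** *Assume (1), with $H$ an arbitrary symmetric matrix. A randomized algorithm makes $n^{1/3}\Lambda^{O(1)}$ calls and, with probability at least $1-\varepsilon$, finds $y$ in the face of $x^0$ that satisfies (2) and*

$$H_{JJ}\succeq\tfrac\varepsilon3I,\qquad J=J(y).$$

*On this event, $f(y)$ is within $\varepsilon^2$ of the minimum of $f$ on the affine hull of the face of $y$.*

*Proof.* Run Algorithm 3.1 and then apply Lemma 5 to $f$. This gives the stated properties. It remains to implement the estimates.

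We use the following result of [17]. If $A\succeq0$ and $0<\delta<1$, the mean of $k$ independent Gaussian samples of $\xi^TA\xi$ is within a factor $1\pm\delta$ of $\operatorname{tr}A$, except with probability $2e^{-k\delta^2/8}$.

The quantities $|Z_i|^2$, $\langle G,Z\rangle$ and $T$ are the traces of the positive semidefinite matrices $Z_i^TZ_i$, $G^T(M+W)^{-1}G$ and $B^p$. One sample costs $O(p)$ calls, and one vector $Z\xi$ serves all rows. We use $k=C\Lambda/\gamma^2$ fresh samples each time, rescaling the means where one-sided estimates are required.

A trial vector $\bar Z\xi$ for (6) or (10) costs $O(n^{1/3}+p)$ calls, using the stored weights. These conditions can be checked directly, and we allow $C\Lambda$ trials each time.

By Lemmas 3 and 6, the total is $n^{1/3}\Lambda^{O(1)}$ calls, and we abort if this bound is exceeded. The number of estimates and searches is polynomial in $n/\varepsilon$. For large enough $C$, all succeed with probability at least $1-\varepsilon$. □

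In particular, $y$ is the unique minimizer on its face after $b$ is changed by a vector of norm at most $\varepsilon$.

These theorems fit the method of [6]. That method leaves a face when $|g_C|>\eta|g_P|$, where $g_P$ is the projected gradient, $|g_C|^2=|g_P|^2-|g_I|^2$ and $\eta\in(0,1)$. It then permits $f$ to rise by $1-\sigma$ times the decrease just obtained. Suppose that $\sigma<1$, that (1) holds and that the stopping test is $|g_P|\le\varepsilon_0$. By [6, Lemma 1], the permitted rise is at least

$$\varepsilon_1=\tfrac12(1-\sigma)\min\big\{\eta\varepsilon_0\min_i(u_i-l_i),\ \eta^2\varepsilon_0^2\big\}.$$

Take $\varepsilon=\min\{\varepsilon_1,\sqrt{1-\eta^2}\,\varepsilon_0,\frac12\}$. A point satisfying (2) stays within the permitted level, and it passes either the stopping test or the leaving test. Thus all the work between two leaving-face iterations can be replaced by $n^{1/3}\Lambda^{O(1)}$ calls.

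## 4. A lower bound

We now show that the exponent in Theorem 1 cannot be reduced. The methods considered know $\Omega$, $b$, $x^0$ and $\varepsilon$, may compute without limit, and learn about $H$ only through calls with $W\succeq0$.

**Theorem 3.** *There is $c_0>0$ with the following property for all large $n$. If a deterministic method of this kind achieves (2) with $\varepsilon=n^{-4}$ on every strictly convex problem satisfying (1), then it makes more than $c_0n^{1/3}$ calls on one of them.*

*Proof.* We use $\Omega=[-1,1]^n$, $x^0=0$ and $b=-\sqrt n\,v_0$, with $|v_0|\le2$ and $I\preceq H\preceq n^2I$. Dividing $x$ by $2\sqrt n$ and $f$ by $4n^3$ gives (1). So the output must satisfy $f(y)\le1$ and $|g_I(y)|\le1$. Suppose that $k=\lfloor c_0n^{1/3}\rfloor$ calls always suffice. By truncating or padding, we may assume that exactly $k$ are made.

*Construction.* Let $\xi_0,\dots,\xi_k$ be independent standard Gaussian vectors, and let $e_i$ be the coordinate vectors. Put $v_0=\xi_0/\sqrt n$, $\psi_0=v_0/\sqrt k$, $q_0=0$ and $H_0=I$. Call $j$ will be answered with a matrix $H_j$. Let $z_j$ denote the returned solution, extended by zeros, or the multiplied vector if the call is a product. We maintain $\psi_j\perp z_1,\dots,z_j$.

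If call $j$ is a solve, let $Q$ be the inverse of $(H_{j-1})_{JJ}+W$, extended by zeros, and let $z$ be the answer that $H_{j-1}$ would give. If it is a product, let $Q=0$ and $z=z_j$. Let $P_j$ be the orthogonal projector onto the span of $z_1,\dots,z_{j-1},z$. The set

$$S=\{i\mid |P_je_i|^2\le2k/n\}$$

has at least $n/2$ elements. Choose $i_j\in S$ so that $\tilde e_j=(I-P_j)e_{i_j}$ maximizes $E=\tilde e_j^TQ\tilde e_j$.

Let $\Pi_j$ be the orthogonal projector onto the vectors that are supported on $S$ and orthogonal to the range of $P_j$, to $Q\psi_{j-1}$ and to $Q\tilde e_j$. Put

$$v_j=\Pi_j\xi_j/\sqrt n,\qquad\chi_j=v_j^TQv_j/E,\qquad t^*=\tilde e_j^TQ\psi_{j-1}/E.$$

Since $\Pi_j\preceq\sum_{i\in S}(I-P_j)e_ie_i^T(I-P_j)$, we have $\operatorname{tr}(Q\Pi_j)\le nE$. If $E=0$, then $Qv_j=Q\tilde e_j=0$, and we set $\chi_j=t^*=0$. In all cases $\mathbb E\chi_j\le1$ and $\mathbb E\chi_j^2\le3$.

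Let $|t_j|=1+\chi_j$ if $|t^*|\ge2(1+\chi_j)$, and $|t_j|=3(1+\chi_j)$ otherwise. Choose its sign so that $t_jq_{j-1}^TP_je_{i_j}\le0$. Then $\beta_j=\chi_j/(t_j-t^*)$ satisfies $|\beta_j|<1$, so $t_j+\beta_j$ has the sign of $t_j$. Define

$$a_j=\psi_{j-1}-v_j-t_j\tilde e_j,\qquad H_j=H_{j-1}+n\,a_ja_j^T,$$

$$\psi_j=v_j-\beta_j\tilde e_j,\qquad q_j=q_{j-1}+(t_j+\beta_j)P_je_{i_j}.$$

Since $a_j\perp z_1,\dots,z_{j-1}$, the earlier answers remain correct. By the Sherman–Morrison formula, $z_j-z$ is a multiple of $Qa_j$. Now $P_j\psi_j=0$ and

$$\psi_j^TQa_j=-\chi_jE-\beta_j(t^*-t_j)E=0.$$

So $\psi_j\perp z_1,\dots,z_j$, as required. Consequently $H_k$ and $H'=H_k+n\psi_k\psi_k^T$ give the same answers, and the same output $y$.

With $p_j=\sum_{\nu\le j}(t_\nu+\beta_\nu)e_{i_\nu}$, the definitions give

$$a_1+\dots+a_j=\psi_0-\psi_j-p_j+q_j. \tag{13}$$

*Choice of the Gaussian vectors.* Let $V$ have columns $v_0,\dots,v_k$. For a small absolute $\delta>0$ and large $n$, the following properties hold together with positive probability.

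(a) $\sum_j(1+\chi_j)^2\le24k$.

(b) The singular values of $V$ lie in $[\frac12,2]$.

(c) Every submatrix formed by at most $\delta n$ rows of $V$ has spectral norm at most $\frac14$.

Markov's inequality gives (a) with probability at least $3/4$.

For (b), put $\Pi_0=I$. The numbers $\operatorname{rank}\Pi_j/n$ lie in $[0.45,1]$. The expected squared Frobenius distance from $V^TV$ to the diagonal matrix of these numbers is at most $2(k+1)^2/n=o(1)$.

For (c), fix unit vectors $w$ and $\lambda$. Successive conditioning gives $\mathbb Ee^{t\,w^TV\lambda}\le e^{t^2/(2n)}$, so $w^TV\lambda>\frac18$ has probability at most $e^{-n/128}$. A spectral norm is at most twice the maximum over $\frac14$-nets of the two spheres. For small $\delta$, the union bound over $\binom n{\lfloor\delta n\rfloor}9^{\delta n+k+1}$ pairs gives failure probability $o(1)$.

Fix an outcome satisfying (a)–(c). By (a) and the choice of signs,

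$$\|p_j\|_1\le Ck,\qquad|q_j|^2\le\frac{2k}n\sum_{\nu\le j}(t_\nu+\beta_\nu)^2\le\frac{Ck^2}n. \tag{14}$$

Also $H'\preceq(1+Cnk)I\preceq n^2I$, so both problems are admissible.

*The two problems have no common valid output.* For $H'$, the inequality $f(y)\le1$ reads

$$|y|^2+n\sum_j(a_j^Ty)^2+n(\psi_k^Ty)^2\le2+2\sqrt n\,v_0^Ty. \tag{15}$$

The right side is at most $6n$. So (13) with $j=k$, together with (14) and $y\in\Omega$, gives $|\psi_0^Ty|\le Ck$. That is, $|v_0^Ty|\le Ck^{3/2}$. Substituting in (15), we obtain $|y|^2\le Cc_0^{3/2}n$.

For small $c_0$, the set $F=J(y)\setminus\{i_1,\dots,i_k\}$ therefore omits at most $\delta n$ indices. Put $v_j'=v_j+\beta_jP_je_{i_j}-q_j$. By (b), (c) and (14), the rows $F$ of $[v_0,v_1',\dots,v_k']$ form a matrix whose least singular value is at least $\frac14-Cc_0^{3/2}\ge\frac18$. Hence there is a vector $d$, supported on $F$, with

$$v_0^Td=1,\qquad v_j'^{\,T}d=1/\sqrt k\quad(1\le j\le k),\qquad|d|\le12.$$

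By (13), $a_j^Td=0$ for all $j$. So, for the Hessian $H_k$ and small $c_0$,

$$\nabla f(y)^Td=y^Td-\sqrt n\le-\sqrt n/2.$$

Thus $|g_I(y)|\ge\sqrt n/24>1$, a contradiction. □

## 5. Conclusions

With an allowance $\varepsilon$ for the objective and the internal gradient, the constraint-adding phase of an active set method takes $n^{1/3}\log^{O(1)}(n/\varepsilon)$ linear solves. This holds deterministically for convex quadratics and with high probability for indefinite ones, and no nondegeneracy or conditioning assumption is needed. For convex problems at accuracy $n^{-4}$, the deterministic complexity in the model of Section 4 is $n^{1/3}$ up to logarithmic factors.

The bounds count linear systems rather than arithmetic operations. Their constants and logarithmic factors are large, and no practical advantage is claimed. They do not reduce the number of leaving-face iterations, which can be exponential for classical methods [7].

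Two questions remain open. We have not proved that uphill moves are necessary for the exponent $1/3$, and the lower bound does not cover randomized methods.
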